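# Optimal work for long local histories of pseudo-marginal Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

The history of one node of a pseudo-marginal chain can depend on likelihood estimates at many other nodes. We determine how many estimates are needed to recover it over $L$ sweeps when the law of the estimator is unknown. Throughout, the Gaussian graph prior is weakly coupled, parameters are bounded, proposals are independent and the scan is systematic.

On bounded-degree graphs we construct an exact executor that is valid for every estimator, at couplings that do not depend on $L$. On large $d$-dimensional grids it uses order $L(\log L)^d$ estimates, whereas execution by historical ranges can need order $L^{d+1}$. The smaller order is optimal, even for approximating the law of the history under a moment bound of any fixed order.

For a hierarchical prior on $n\ge L^2$ sites, the optimal worst-case work depends on the order $q\ne2$ of the moment bound. Recovering the history with probability $9/10$ takes order $L^{4-q}$ estimates for $1\le q<2$ and order $L^2$ for $q>2$. Suppose also that the estimate at the queried site vanishes with probability bounded below. Matching the law of the history within $1/10$ in total variation then takes order $L^{3-q}$ for $q\le3/2$, order $L^{q/(2q-2)}$ for $3/2\le q<2$ and order $L$ for $q>2$.

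## 1. Introduction

Posterior summaries of a single parameter are computed from a long history of that parameter. In a pseudo-marginal chain (Andrieu & Roberts, 2009), every update in the joint model uses an expensive unbiased likelihood estimate. We study how many of these estimates one history requires.

Xu (2026) introduced exact local queries for such chains. That executor encloses unresolved parameters in historical ranges and settles an update when all values in the ranges give the same decision. For Gaussian proposals and a fixed number of updates per node, its expected work is bounded in the graph size under a contraction condition. The growth of work with history length is left open. In an application with a hierarchical prior, nearly every scheduled estimate is evaluated.

A related line of work samples single spins from a Gibbs distribution (Anand & Jerrum, 2022; Feng et al., 2025; Liu, Wang & Yin, 2026). Liu, Wang, Yin & Zhou (2026) also prove lower bounds, by charging each input for its influence on the output. We use the same charging principle. Their bounds concern draws from the target, while ours concern trajectories and arise from the noise in the estimator.

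Other work treats a single independence sampler. Murdoch & Green (1998) obtain coalescence from a bound on the weights. Deligiannidis et al. (2024) use common draws to obtain the convergence rate $t^{1-q}$ for weights with $q$ moments. We need versions of these arguments for a sampler whose target changes with its neighbours.

We first construct an executor that skips an undecided update whenever a later acceptance makes it irrelevant. For bounded independent proposals, systematic scans and a small edge weight $w$, it evaluates in effect a ball of radius about $\log L/\log(1/w)$ (Theorem 1). Every exact executor must evaluate a ball whose radius has the same leading constant as $w\downarrow0$. A fixed fraction of this radius is necessary even for approximate simulation in law (Theorem 2). Execution by historical ranges can reach a radius linear in $L$ (Proposition 1).

Under the same restrictions, we then find the optimal order of work for a hierarchical prior on at least $L^2$ sites (Theorem 3). It is polynomial in $L$, with an exponent set by the moments of the estimator. The upper bounds combine multilevel sampling (Giles, 2008), restarted chains (Glynn & Rhee, 2014) and a fixed-point iteration of the kind used by Szpruch, Tan & Tse (2019).

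## 2. Reference chains and local histories

### 2.1. Target distribution and weights

Let $G=(V,E)$ be a graph on $V=\{1,\ldots,n\}$, with neighbourhoods $\mathcal N_j$. The target is the posterior of Xu (2026), with common edge weight $w>0$ and bounded parameters:

$$
\pi(\theta)\propto\prod_j\ell_j(\theta_j)\,\exp\Big\{-\frac12\sum_ja_j\theta_j^2-\frac w2\sum_{\{j,k\}\in E}(\theta_j-\theta_k)^2\Big\},\qquad\theta\in[-1,1]^n .
$$

Node $j$ proposes $Y$ from a fixed density $\nu_j$ and draws a nonnegative unbiased estimate $\widehat\ell_j$ of $\ell_j(Y)$. The *weight* of this candidate is

$$
W=\widehat\ell_j\exp\{-(a_j+w|\mathcal N_j|)Y^2/2\}/\nu_j(Y).
$$

Every law of $W$ given $Y$ with $0<\mathrm E(W)<\infty$ comes from an unbiased estimator of some likelihood. We therefore specify instances by their weights. A *record* consists of a parameter and its weight; auxiliary variables travel with it. Initial records have positive weights.

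The chain makes $L$ sweeps in the order $1,\ldots,n$. Update $(j,t)$ has a candidate $(Y_{jt},W_{jt})$ and a uniform threshold $U_{jt}\in(0,1)$. Thresholds and candidates are independent, as are the inputs of different updates. From the record $(x,v)$, the candidate is accepted when

$$
U_{jt}<\frac{W_{jt}}{v}\exp\{(Y_{jt}-x)h\},\qquad h=w\sum_{k\in\mathcal N_j}\theta_k. \tag{1}
$$

We call $h$ the *field*. Update $(j,s)$ reads neighbour $k$ after $t_{kj}(s)$ of its updates, where $t_{kj}(s)=s$ for $k<j$ and $t_{kj}(s)=s-1$ for $k>j$.

We assume $|h|\le\kappa\le1/20$ and write $c=e^{-2\kappa}\ge0.9$. The exponential factor in (1) then lies in $[c,1/c]$. For maximum degree $\Delta$, we take $\kappa=\Delta w$.

### 2.2. Queries and work

Fix a node $o$. Its *history* is the sequence of its records after sweeps $1,\ldots,L$. Let $B(\rho)$ be the set of nodes within graph distance $\rho$ of $o$.

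A procedure knows the graph, the prior, the proposal laws, the initial records and all $Y_{jt}$ and $U_{jt}$. It does not know the laws of the weights. One *evaluation* either reveals a scheduled weight $W_{jt}$ or draws a fresh weight at a chosen node and parameter. Procedures may be adaptive and randomized. The work $N$ is the number of evaluations.

We consider three requirements, each imposed on every instance in a given class.

- An *exact executor* returns the history for every realization of the inputs.
- An *approximate executor* returns the history with probability at least $9/10$.
- A *simulator* returns an output whose law is within $1/10$ of the law of the history in total variation.

Each requirement implies the next. A lower bound for simulators holds however the random inputs of the chain are rearranged.

For $q\ge1$ and $A\ge2$, let $\mathcal P(q,A)$ contain the instances in which every node has initial weight at most $A$ and

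$$
\mathrm E(W^q)\le A,\qquad\mathrm E\{\min(W,1)\}\ge1/A .
$$

The *flat instance* has uniform proposals, $W\equiv1$ and initial records $(0,1)$. It belongs to every class $\mathcal P(q,A)$.

## 3. Execution with reset certificates

### 3.1. Open updates and reset times

Fix a node and put $r(v)=\mathrm E\{\min(1,W/v)\}$. This function is positive and nonincreasing, and $r(v/a)\ge a\,r(v)$ for $0<a\le1$.

An update from a record of weight $v$ is *open* if $cW/v\le U<W/(cv)$. Any other update has the same decision for all fields. An open update has $W<v/c$, so it leaves a weight of at most $v/c$.

Let $(W_i,U_i)$, $i\ge1$, be the later inputs at the node, continued beyond sweep $L$. Define the *reset time*

$$
T(v)=\min\big\{i\ge1:U_i<cW_i/\max(v/c,W_1,\ldots,W_{i-1})\big\}.
$$

It is nondecreasing in $v$. Every chain whose current weight is at most $v/c$ accepts candidate $T(v)$, whatever its fields. We write $T_{js}(v)$ when the inputs are those following update $(j,s)$.

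**Lemma 1.** *Consider an update from a record of weight $v$.*

1. *It is open with probability at most $5\kappa\,r(v)$.*
2. *Two fields $h,h'\in[-\kappa,\kappa]$ give different decisions with probability at most $3|h-h'|\,r(v)$.*
3. *The reset time satisfies $\mathrm E\{T(v)^2\}\le9/r(v)^2$.*

*Proof.* The first probability is at most $(1/c-c)\,r(v)\le5\kappa\,r(v)$. Given the candidate, the acceptance probability is Lipschitz in $h$ with constant $(2/c)\min(1,W/v)$. This proves the second claim.

For the third, let $z$ be the running maximum in the definition of $T(v)$. Call a step a *reset* if $U<cW/z$, and a *rise* if it is not a reset and $W>z$. A reset has probability at least $c\,r(z)$. A rise requires $U>c$ and $z<W<z/c$, so its probability is at most $(1-c)\,r(z)$.

Divide time into stages $0,1,\ldots$, each ending at a reset or a rise. Stage $i$ is reached with probability at most $(1-c)^i$, and in it $z\le v/c^{i+1}$. Given the past, its length is geometric with success probability at least $c^{i+2}r(v)$. Minkowski's inequality gives

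$$
\|T(v)\|_2\le\sum_{i\ge0}\frac{2^{1/2}(1-c)^{i/2}}{c^{i+2}\,r(v)}\le\frac3{r(v)}.\qquad\square
$$

A large weight delays the reset by a factor $1/r(v)$, but makes open updates rarer by the factor $r(v)$. This cancellation removes the need for a moment condition in Theorem 1.

### 3.2. Query execution and its work

**Algorithm 1.** The procedure $\mathrm{Resolve}(j,t)$ has three steps.

1. On the first entry to node $j$, evaluate and store $W_{j1},\ldots,W_{jL}$. On every entry, set $s=0$ and let $R$ be the initial record.
2. While $s<t$, increase $s$ by one, let $v$ be the weight of $R$, and apply the first rule that fits.
   - (a) If $(j,s)$ is not open, update $R$ by its forced decision.
   - (b) If $s+T_{js}(v)\le t$, increase $s$ by $T_{js}(v)$ and set $R=(Y_{js},W_{js})$.
   - (c) Call $\mathrm{Resolve}\{k,t_{kj}(s)\}$ for every $k\in\mathcal N_j$, form the field and update $R$ by (1).
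3. Return $R$.

To answer the query, run $\mathrm{Resolve}(o,L)$ with rule (b) disabled in this outermost call, and output the successive values of $R$.

**Theorem 1.** *Let $G$ have maximum degree at most $\Delta$, and let $0<w\le1/(30\Delta^2)$. For all proposal laws on $[-1,1]$, estimators and initial records, Algorithm 1 is an exact executor, and*

$$
\mathrm E(N)\le L\{|B(\rho_+)|+2\},\qquad\rho_+=\frac{\log L}{\log\{1/(15\Delta^2w)\}} .
$$

*Proof.* Every recursive call concerns an earlier update, so the algorithm terminates. By induction, each rule leaves $R$ equal to the reference record after update $(j,s)$. For rule (b), this is the defining property of the reset time.

Fix a walk $o=j_0,\ldots,j_m$ in $G$. We count the calls of depth $m$ along it. Let $O_i(s)$ indicate that update $(j_i,s)$ is open in the reference chain, and let $v_i(s)$ be the weight held just before it. Put $X_0(s)=O_0(s)$ and

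$$
X_i(s)=O_i(s)\sum_{s'\le L}\mathbf 1\big\{s\le t_{j_ij_{i-1}}(s')<s+T_{j_is}(v_i(s))\big\}\,X_{i-1}(s').
$$

Rule (c) is used only at an open update. Outside the outermost call, the reset must also come after the requested time. The number of calls is therefore at most $\sum_sX_{m-1}(s)$.

Let $\beta=15\kappa$. We claim that $X_i(s)$ has conditional mean at most $\beta^{i+1}$, given all inputs preceding $(j_i,s)$. Lemma 1 gives this for $i=0$.

For $i\ge1$, a nonzero term has $(j_{i-1},s')$ later than $(j_i,s)$, and its indicator is determined before $(j_{i-1},s')$. By conditioning at that time, we may replace $X_{i-1}(s')$ by $\beta^i$. At most $T_{j_is}(v_i(s))$ indicators are nonzero, and the inputs defining this reset time follow $(j_i,s)$. With $v=v_i(s)$, Lemma 1 bounds the conditional mean by $5\kappa\,r(v)\cdot\{3/r(v)\}\cdot\beta^i=\beta^{i+1}$. The argument allows the walk to revisit nodes.

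There are at most $\Delta^m$ walks. Hence the expected number of calls of depth $m$ is at most $L\lambda^m$, where $\lambda=15\Delta^2w\le1/2$. A node outside $B(\rho_+)$ is entered only at depth greater than $\rho_+$. The expected number of such nodes is at most $L\lambda^{\rho_+}/(1-\lambda)\le2$. Each entered node costs $L$ evaluations. $\square$

The expected number of recursive calls is at most $L$. With addressable inputs, the expected remaining arithmetic is thus polynomial in $L$ and bounded in $n$.

## 4. Sharp work bounds

### 4.1. Bounded-degree graphs

An unevaluated weight may be large enough to freeze its node. A frozen node at distance $\rho$ shifts the mean at $o$ by a factor that is exponentially small in $\rho$, and a long history detects this shift.

**Theorem 2.** *Let $G$ and $w$ be as in Theorem 1. Fix $q\ge1$ and $A\ge2$, and put $u=\lceil3\log_2L\rceil$. The following bounds hold on the flat instance as $L\to\infty$, uniformly in $G$ and $w$.*

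1. *Every exact executor for $\mathcal P(q,A)$ satisfies*
$$
\mathrm E(N)\ge\{1-o(1)\}\,L\,|B(\rho_-)|,\qquad\rho_-=\frac{\log(L/u^4)}{\log(8/w)} .
$$
2. *Every simulator for $\mathcal P(q,A)$ satisfies, for all sufficiently large $L$,*
$$
\mathrm E(N)\ge\frac L{100}\,|B(\rho_q)|,\qquad\rho_q=\frac{\log L}{4q\log(8/w)} .
$$

The proof compares the flat chain with a chain pinned at one node; see §§S1–S2. For fixed $\Delta$, the ratio $\rho_-/\rho_+$ tends to one as $L\to\infty$ and then $w\downarrow0$. Counting the nodes in a ball gives the following consequence.

**Corollary 1.** *Fix $d$, $q$, $A$ and $0<w\le1/(120d^2)$. On $d$-dimensional grids with side lengths at least $L$, the least worst-case expected work over $\mathcal P(q,A)$ has order $L(\log L)^d$. This holds for exact executors, approximate executors and simulators.*

On a sufficiently deep $\Delta$-regular tree with $\Delta\ge3$, the optimal exact work is superlinear by a power of $L$. The upper and lower bounds on the excess exponent are both asymptotic to $\log(\Delta-1)/\log(1/w)$ as $w\downarrow0$.

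### 4.2. Comparison with execution by historical ranges

**Proposition 1.** *Let $G$ and $w$ be as in Theorem 1, and let $L\ge42$. Take uniform proposals, initial records $(0,1)$, and weights uniform on $\{1/2,1\}$ independently of the parameters. When asked for the history of $o$, Algorithm 1 of Xu (2026) satisfies*

$$
\mathrm E(N)\ge\frac L4\,|B(10^{-5}wL)| .
$$

For fixed $w$, this bound has order $L^{d+1}$ on the grids of Corollary 1. On sufficiently deep regular trees with $\Delta\ge3$, it is exponential in $L$. The loss arises because that executor resolves every earlier update at a node before a requested one. The proof is in §S3.

### 4.3. Hierarchical priors

Integrating out a shared Gaussian mean gives a complete graph with edge weights of order $1/n$. We therefore take the complete graph with $w=\kappa/n$ and $o=1$. Every node is now a neighbour of $o$.

**Theorem 3.** *Fix $A\ge2$, $q\ge1$ with $q\ne2$, and $0<\kappa\le1/(200A^2)$. Let $L$ be sufficiently large and $n\ge L^2$. The following orders hold up to constant factors depending only on $q$, $A$ and $\kappa$.*

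1. *The least worst-case expected work of an approximate executor for $\mathcal P(q,A)$ is $L^{\max(2,\,4-q)}$.*
2. *On the subclass with $\operatorname{pr}(W=0)\ge1/A$ at node $o$, the least worst-case expected work of a simulator is $L^{\gamma(q)}$, where*
$$
\gamma(q)=\begin{cases}3-q,&1\le q\le3/2,\\ q/(2q-2),&3/2\le q<2,\\ 1,&q>2.\end{cases}
$$

*The lower bound in part 1 also holds on this subclass.*

The classes are nested, so for $q=2$ the two orders are $L^{2+o(1)}$ and $L^{1+o(1)}$. For $q=1$ and $n=L^2$, full execution already has optimal order among approximate executors. The extra condition in part 2 keeps the rejection probability at $o$ away from zero.

Both parts reduce to estimating the mean field. Recovering the history requires accuracy $\eta$ of order $1/L$, while matching its law requires order $L^{-1/2}$. Accuracy $\eta$ costs order

$$
C(\eta)=\eta^{-2}\,b(\eta)^{(2-q)_+},\qquad b(\eta)=\min\{L,\eta^{-1/(q-1)}\}, \tag{2}
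$$

where $b(\eta)=L$ for $q=1$. Here $b(\eta)$ is the longest holding time that matters at this accuracy.

When $q<2$ and $b(\eta)<L$, (2) is the familiar cost $\eta^{-q/(q-1)}$ of estimating a mean from $q$ moments (Devroye et al., 2016). The transition at $q=3/2$ occurs when the relevant holding times reach the length of the history. The proof is in §§S4–S6.

## 5. Discussion

On the grids of Corollary 1, execution by historical ranges can be improved from order $L^{d+1}$ to order $L(\log L)^d$, and no further. Neither a fixed error probability nor a higher moment bound changes the optimal order. For the hierarchical prior, both the notion of error and the moments change the exponent. In part 2 of Theorem 3, slightly more than a finite variance makes the work proportional to that of updating the queried site alone.

The results have several limits. They assume bounded parameters, independent proposals, systematic scans and weak coupling. Gaussian proposals and the Landmine model of Xu (2026) therefore lie outside them. The lower bounds treat the estimator as a black box, and need not hold if its weights have a known bound. We have not determined the optimal work of exact executors on the complete graph, the range $n<L^2$, or the subpolynomial factor at $q=2$.

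---

# Supplementary material

## S1. Free and pinned flat chains

Work under the conditions of Theorem 2. Call the chain of the flat instance *free*. The *pinned* chain holds node $k$ at $y\ne0$ and updates the other nodes with the same inputs.

For either chain and $t>u$, let $\xi(t)$ be the parameter at $o$ after running only sweeps $t-u+1,\ldots,t$, with all unpinned parameters started at zero. Variables $\xi(t)$ whose times differ by at least $u$ use disjoint inputs.

**Lemma S1.** *Outside an event of probability at most $L^{-3}$, every copy of the chain started by the end of sweep $t-u$ has parameter $\xi(t)$ at $o$ after sweep $t$. For the free chain, $\mathrm E\{\xi(t)\}=0$. For the pinned chain, with $k$ at distance $\rho$ from $o$,*

$$
\operatorname{sgn}(y)\,\mathrm E\{\xi(t)\}\ge|y|(w/8)^\rho-2L^{-3}.
$$

*Proof.* Suppose that two copies differ at a node after its update. Then the threshold is at least $c$, since otherwise both accept. They also differ in one of the at most $\Delta+1$ records read by the update. Each step of this backward argument loses at most one sweep. A difference at $o$ therefore yields a backward path of $u$ distinct updates with thresholds at least $c$. Such a path exists with probability at most $\{(\Delta+1)(1-c)\}^u\le2^{-u}\le L^{-3}$.

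The free mean is zero by symmetry. The pinned chain preserves the density proportional to $\exp(w\sum_{\{i,j\}\in E}\theta_i\theta_j)$ on the cube, conditioned on $\theta_k=y$. By the first claim, $\mathrm E\{\xi(t)\}$ is within $2L^{-3}$ of the mean of $\theta_o$ under this law.

Given the moduli, the signs form a ferromagnetic Ising model with couplings $w|\theta_i\theta_j|$, conditioned on the sign at $k$. By spin-flip symmetry, the mean sign at $o$ is $\operatorname{sgn}(y)$ times the unconditioned two-point correlation. In a zero-field ferromagnet, this correlation is nondecreasing in every coupling (Griffiths, 1967).

Delete all edges outside a shortest path $o=i_0,\ldots,i_\rho=k$. The correlation becomes $\prod_{m<\rho}\tanh(w|\theta_{i_m}\theta_{i_{m+1}}|)$. Since $\tanh x\ge x/2$ on $[0,1]$,

$$
\operatorname{sgn}(y)\,\mathrm E(\theta_o)\ge|y|\,(w/2)^\rho\;\mathrm E\Big(\prod_{m<\rho}\theta_{i_m}^2\Big).
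$$

The conditional density of an unpinned parameter, given all others, is at least $c/2$. Its conditional second moment is therefore at least $c/3\ge1/4$. Removing the factors one at a time bounds the last expectation below by $4^{-\rho}$. $\square$

## S2. Proof of Theorem 2

*Part 1.* Fix $k\in B(\rho_-)$ and $s\le L-L/u$. Condition on $Y_{ks}=y$ with $|y|\ge1/u$; this restriction has probability $1-1/u$. Modify the flat array of weights by setting $W_{ks}=L^2$. Both arrays are realizations of one instance in $\mathcal P(q,A)$, in which node $k$ has weight $L^2$ with a sufficiently small positive probability.

The modified candidate is accepted. It is retained to the end except with probability at most $1/(cL)$. On retention, the modified chain follows the pinned chain after sweep $s$.

For large $L$, at least $L/(2u^2)$ of the times $s+u,s+2u,\ldots$ are at most $L$. At these times, the pairs formed by the free and pinned variables $\xi$ are independent. By Lemma S1, the two means in each pair differ by at least $u^3/L-2L^{-3}\ge u^3/(2L)$. The variables lie in $[-1,1]$, so each pair differs with probability at least $u^3/(4L)$. The two histories therefore agree with probability at most

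$$
e^{-u/8}+2L^{-2}+1/(cL)=o(1).
$$

When the histories differ, an exact executor must evaluate $W_{ks}$ in the flat run. Otherwise it would see the same information, and return the same output, in both runs. Summing over $s$ and $k$ proves part 1.

*Part 2.* Put

$$
p=10/L,\qquad M=p^{-1/q},\qquad b=\lfloor M/30\rfloor,\qquad\delta=L^{-1/(4q)} .
$$

Fix $k\in B(\rho_q)$. Define an alternative that differs from the flat instance only at $k$. There, a candidate with $Y\ge1/2$ has weight $M$ with probability $4p$, and all other candidates have weight one. Weight $M$ has overall probability $p$, so $\mathrm E(W^q)\le2$ and the alternative is in $\mathcal P(q,A)$.

Let $\mathcal A$ be the event that the parameter at $o$ has average greater than $\delta/4$ over some $b$ consecutive sweeps after sweep $u$.

Split $b$ consecutive variables $\xi(t)$ into residue classes modulo $u$, and apply Hoeffding's inequality in each class. Their average deviates from its mean by more than $\delta/5$ with probability at most

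$$
2u\exp\{-\lfloor b/u\rfloor\delta^2/50\}=o(1/L),
$$

because $b\delta^2$ has order $L^{1/(2q)}$. Lemma S1 and a union bound give $\operatorname{pr}(\mathcal A)=o(1)$ on the flat instance.

Under the alternative, a weight $M$ is proposed in the first $L/2$ sweeps with probability at least $0.99$ for large $L$. The first such candidate is accepted, say in sweep $s$, and its parameter $y$ is at least $1/2$. Each later update of $k$ displaces it with probability at most $p+1/(cM)\le2.2/M$. It therefore survives $u+b\le2b$ further sweeps except with probability at most $0.15$.

While it survives, the chain follows the pinned chain. The pinned variables $\xi$ have mean at least $\delta/2-2L^{-3}$. Apply the preceding concentration bound to sweeps $s+u+1,\ldots,s+u+b$, conditionally on the inputs through sweep $s$. This gives $\operatorname{pr}(\mathcal A)\ge0.84-o(1)$.

For large $L$, the two histories are thus at total variation distance at least $0.8$. The two output laws of a simulator are at distance at least $0.6$.

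Couple its two runs until an evaluation at $k$ returns $M$. Each new evaluation there does so with conditional probability at most $4p$. If $N_k$ counts the evaluations at $k$ in the flat run, then $0.6\le4p\,\mathrm E(N_k)$. Hence $\mathrm E(N_k)\ge L/100$, and summing over $k$ proves part 2. $\square$

## S3. Proof of Proposition 1

The executor of Xu (2026) resolves an update only after all earlier updates at the same node, and evaluates the candidate of each resolved update. It represents an unresolved record by the interval spanned by the node's latest resolved parameter and its later candidates. It decides an update only when all values in these intervals give the same decision.

Let $k\in\mathcal N_j$ and $t=t_{kj}(s)$. Consider two possible values for neighbour $k$: its parameter before update $(k,t)$, and the candidate $Y_{kt}$. Say that $(j,s)$ *needs* $k$ if these values give different decisions when the other neighbours take their reference values. While $(k,t)$ is unresolved, its interval contains both values. Resolving $(j,s)$ then forces the resolution of $(k,t)$.

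Consider the block of sweeps $s-2,s-1,s$, and impose three conditions.

- Updates $(k,t-1)$ and $(j,s-1)$ have $W=1$, $U<c$ and $Y\le-1/2$, so both are accepted.
- Update $(k,t)$ has $Y\ge1/2$.
- Update $(j,s)$ has $W=1/2$ and $Y\ge1/2$.

These conditions have probability $c^2/2048$. Under them, the two fields differ by at least $w$. The two acceptance probabilities are below one and differ by at least $cw/2$. Given all earlier sweeps, $(j,s)$ therefore needs $k$ with probability at least $c^3w/4096\ge w/6000$.

Take a shortest path $o=j_0,\ldots,j_\rho=k$ with $\rho\le10^{-5}wL$. The sweeps after $\lceil L/2\rceil$ contain at least $L/7$ disjoint blocks. Wait for a block whose last update of $j_{\rho-1}$ needs $j_\rho$. Then wait for a later block whose last update of $j_{\rho-2}$ needs $j_{\rho-1}$, and continue down to $j_0$.

The expected number of blocks used is at most $6000\rho/w$. By Markov's inequality, all waits finish in time with probability at least $1/2$. On this event, resolving the history of $o$ forces the resolution of the first $\lceil L/2\rceil$ updates of $k$. Summing over $k$ proves the bound. $\square$

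## S4. Comparison with the mean field

We now assume the conditions of Theorem 3, and write $K$ for constants depending only on $q$, $A$ and $\kappa$. In §§S4–S5 we may assume $q\le3$, since $\mathcal P(q,A)\subseteq\mathcal P(3,A)$ for larger $q$. Every node satisfies $1/r(v)\le A\max(1,v)$.

**Lemma S2.** *Run two chains at one node with the same inputs and initial record. Let their fields $h_s,h'_s\in[-\kappa,\kappa]$ be determined before update $s$. Let $D_t$ be the event that they hold different candidates after update $t$.*

1. *With $e=\sum_s\mathrm E|h_s-h'_s|$, we have $\operatorname{pr}(\bigcup_tD_t)\le3e$ and $\sum_t\operatorname{pr}(D_t)\le9e$.*
2. *For deterministic fields, $\operatorname{pr}(D_t)\le\sum_{s\le t}\alpha_{t-s}|h_s-h'_s|$. The coefficients $\alpha_b\ge0$ do not depend on the fields, and $\sum_b\alpha_b\le24A^2$.*
3. *Under one deterministic field sequence, restart a copy from the initial record after update $t-b$. After update $t$, it differs from the original chain with probability at most $Kb^{1-q}$.*

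*Proof.* Put $\psi(v,b)=\operatorname{pr}\{T(v)>b\}$, and let $v_s$ be the weight of the first chain after update $s$. The first bound in part 1 follows from Lemma 1 by considering the first split.

On $D_t$, the chains last split at some open update $s\le t$, and the following reset has not occurred by time $t$. Hence

$$
\operatorname{pr}(D_t)\le3\sum_{s\le t}\mathrm E\{|h_s-h'_s|\,r(v_{s-1})\,\psi(v_{s-1},t-s)\}. \tag{S1}
$$

Since $\sum_{b\ge0}\psi(v,b)=\mathrm E\{T(v)\}\le3/r(v)$, summing over $t$ completes part 1.

A record of weight $v$ is replaced at each update with probability at least $c\,r(v)$. Sum over the time at which the current record was proposed. For every $g\ge0$, this gives

$$
\mathrm E\{g(v_s)\}\le g(v_0)+\mathrm E\Big\{\frac{g(W)}{c\,r(W)};\,W>0\Big\}. \tag{S2}
$$

Apply (S2) in (S1) with $g=r\,\psi(\cdot,b)$. We may take

$$
\alpha_b=3\psi(v_0,b)+(3/c)\,\mathrm E\{\psi(W,b);W>0\}.
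$$

These coefficients sum to at most $9\{A^2+A(1+A)/c\}\le24A^2$. This proves part 2.

The probability in part 3 is at most $\psi(v_0,b)+\mathrm E\{\psi(v_{t-b},b)\}$. By Lemma 1, and since $0\le q-1\le2$,

$$
\psi(v,b)\le\min[1,9/\{b\,r(v)\}^2]\le\{3A\max(1,v)/b\}^{q-1}.
$$

Now use (S2) with $g=\psi(\cdot,b)$ and the bound $\mathrm E\{\max(1,W)^q\}\le1+A$. $\square$

Index the updates by $\tau$. Given an array $m=(m_\tau)$ with entries in $[-1,1]$, run the nodes independently, using the field $\kappa m_\tau$ at update $\tau$. Let $F_\tau(m)$ be the expected average of the $n$ parameters just before $\tau$. It depends only on earlier entries of $m$, so $F$ has a unique fixed point $m^*$.

By part 2 of Lemma S2, there are deterministic coefficients $\Gamma_{\tau\sigma}\ge0$ such that

$$
|F_\tau(m)-F_\tau(m')|\le\sum_\sigma\Gamma_{\tau\sigma}|m_\sigma-m'_\sigma|,\qquad\sum_\sigma\Gamma_{\tau\sigma}\le48\kappa A^2\le\tfrac14. \tag{S3}
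$$

The *mean-field history* is the history of $o$ under the fields $\kappa m^*$, using the reference inputs. The next proof uses the synchronous coupling of Sznitman (1991).

**Lemma S3.** *The reference and mean-field histories differ with probability at most $9\kappa Ln^{-1/2}\le0.012$.*

*Proof.* Drive the independent nodes by $\kappa m^*$ and the reference inputs. Let $h_\tau$ be the reference field, and put $e=\max_j\sum_t\mathrm E|h_{(j,t)}-\kappa m^*_{(j,t)}|$.

The average of the independent parameters has mean $m^*_\tau$ and standard deviation at most $n^{-1/2}$. The reference field omits one node. Therefore

$$
\mathrm E|h_\tau-\kappa m^*_\tau|\le\kappa\Big\{\frac2n\sum_k\operatorname{pr}(\text{the two copies of }k\text{ differ before }\tau)+n^{-1/2}+n^{-1}\Big\}.
$$

Sum over the updates of a fixed node and use part 1 of Lemma S2. This gives $e\le18\kappa e+2\kappa Ln^{-1/2}$, so $e\le3\kappa Ln^{-1/2}$. The histories differ with probability at most $3e$. Finally, $n\ge L^2$ and $\kappa\le1/800$. $\square$

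## S5. Upper bounds in Theorem 3

**Lemma S4.** *For $0<\eta\le1/2$, at most $KC(\eta)$ fresh evaluations produce an array $\widehat m$ with entries in $[-1,1]$ and $\max_\tau\|\widehat m_\tau-m^*_\tau\|_2\le K\eta$.*

*Proof.* Let $b=2^J$ be the least power of two that is at least $b(\eta)$. We first estimate $F(m)$ for a given array $m$.

A sample at level $l\in\{0,\ldots,J\}$ consists of a uniformly chosen node $k$ and $2^l$ fresh candidates and thresholds at that node. Given $\tau$, let $t$ be the number of updates of $k$ preceding $\tau$. Start from the initial record and perform the last $\min(t,2^l)$ of these updates. Use their fields $\kappa m$ and the same number of sampled inputs, taken from the end of the sample. Call the resulting parameter $Z_l(\tau)$. Define $Z'_l(\tau)$ in the same way with $2^{l-1}$ in place of $2^l$, and put $Z'_0=0$. One sample serves every $\tau$ without further evaluations.

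The means of $Z_l-Z'_l$ telescope to $\mathrm E\{Z_J(\tau)\}$. This equals $F_\tau(m)$ if $b\ge L$. Otherwise, part 3 of Lemma S2 bounds the difference by $Kb^{1-q}\le K\eta$. The same result gives

$$
\mathrm E\{(Z_l-Z'_l)^2\}\le K2^{l(1-q)} .
$$

For a tolerance $\epsilon$, average

$$
N_l=\big\lceil\epsilon^{-2}\,b^{(2-q)_+/2}\,2^{-lq/2}\big\rceil
$$

independent samples of $Z_l-Z'_l$, and add the averages over the levels. Since $q\ne2$, we have $\sum_{l\le J}2^{l(2-q)/2}\le Kb^{(2-q)_+/2}$. The variance at each $\tau$ is therefore at most $K\epsilon^2$. The work is at most $K\epsilon^{-2}b^{(2-q)_+}+2b$.

Start from $m^{(0)}=0$ and put $I=\lceil\log_2(1/\eta)\rceil$. For $i=1,\ldots,I$, obtain $m^{(i)}$ by estimating $F(m^{(i-1)})$ with fresh samples and $\epsilon=2^{-i}$, and projecting the entries onto $[-1,1]$. Let $e_i=\max_\tau\|m^{(i)}_\tau-m^*_\tau\|_2$. By (S3) and Minkowski's inequality,

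$$
e_i\le e_{i-1}/4+K2^{-i}.
$$

Hence $e_I\le K\eta$, and we take $\widehat m=m^{(I)}$.

The total work is at most $KC(\eta)+2bI$. For $q<2$ we have $b^{q-1}\le K/\eta$, and for $q>2$ we have $b\le K/\eta$. In both cases $bI\le KC(\eta)$. $\square$

Both procedures compute $\widehat m$, evaluate the $L$ scheduled candidates of $o$, and run that node under the fields $\kappa\widehat m$. The array $\widehat m$ is independent of the reference inputs.

*Approximate execution.* Take $\eta=\eta_0/L$. By part 1 of Lemma S2, the output differs from the mean-field history with probability at most $3\kappa LK\eta$. This is at most $1/20$ for a small constant $\eta_0$. With Lemma S3, the total error is below $1/10$. By (2), the work is at most $KL^{\max(2,4-q)}$.

*Simulation.* Take $\eta=\eta_0L^{-1/2}$. Compare one transition at $o$ under fields $h$ and $h'$. Its outcome is either an accepted candidate or a rejection.

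The two densities of accepted candidates differ by a relative amount of at most $3|h-h'|$. The two rejection probabilities differ by at most $3|h-h'|$, and each is at least $1/A$. The $\chi^2$ divergence, and hence the relative entropy, is at most $9(1+A)(h-h')^2$.

Apply the chain rule and Pinsker's inequality given $\widehat m$, and then average over $\widehat m$. The output law is within $KL^{1/2}\eta$ of the law of the mean-field history. This is at most $1/20$ for small $\eta_0$, and Lemma S3 again gives a total error below $1/10$. By (2), the work is at most $KL^{\gamma(q)}$. $\square$

## S6. Lower bounds in Theorem 3

*Two instances.* Use uniform proposals and initial records $(0,1)$. At node $o$, let $W$ be uniform on $\{0,1\}$, independently of $Y$.

Fix $4\le M\le L/4$ and $0<\delta\le1/2$, and put $p=M^{-q}$. At every other node, instance $\pm$ has

$$
\operatorname{pr}(W=M\mid Y)=p\{1\pm\delta\operatorname{sgn}(Y)\},
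$$

and $W=1$ otherwise. Both instances belong to the subclass in part 2 of the theorem. They are mirror images, so their fixed points are $\pm m^*$.

*Size of the mean field.* Run a node other than $o$ under instance $+$ with zero field. Its decisions depend only on weights and thresholds. The probability $\pi_t$ of holding weight $M$ after update $t$ satisfies

$$
\pi_1=p,\qquad\pi_{t+1}=(1-\phi)\pi_t+p,\qquad\phi=p+(1-p)/M\ge1/M .
$$

A candidate of weight $M$ has mean parameter $\delta/2$. A candidate of weight one has mean parameter $-p\delta/\{2(1-p)\}$. For $t\ge1$, the mean parameter after update $t$ is therefore

$$
\frac{\delta(\pi_t-p)}{2(1-p)}=g\{1-(1-\phi)^{t-1}\},\qquad g=\frac{\delta p(M-1)}{2(pM+1-p)}\ge\frac{3\delta pM}{16}.
$$

Node $o$ has mean zero under zero field, so $0\le F_\tau(0)\le g$ for all $\tau$. By (S3), $\|m^*\|_\infty\le4g/3$ and $\|m^*-F(0)\|_\infty\le g/3$.

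A sweep $t>L/2$ has $t-2\ge M$. At the update of $o$ in such a sweep, for $n\ge10$,

$$
m^*_{(o,t)}\ge\{(1-1/n)(1-e^{-1})-1/3\}\,g\ge g/5\ge\mu,\qquad\mu=\delta pM/30. \tag{S4}
$$

*Information per evaluation.* The public inputs and the weights at $o$ have the same law under both instances. We may give all weights at $o$ to the procedure without charge.

Any other new evaluation is a Bernoulli observation with probability $p(1+\delta)$ under one instance and $p(1-\delta)$ under the other. Its relative entropy is at most the $\chi^2$ divergence, which is at most $13p\delta^2$. By the chain rule, the relative entropy between the procedure's complete observations under the two instances is at most $13p\delta^2\,\mathrm E_+(N)$.

Suppose that these observations identify the sign with error at most $1/4$ under each instance. Pinsker's inequality then gives

$$
\mathrm E_+(N)\ge\frac1{26p\delta^2}=\frac{M^{2-q}}{23400\,\mu^2}. \tag{S5}
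$$

Given a small $\mu$, choose

$$
M=\begin{cases}L/4,&q=1,\\ \min\{L/4,(60\mu)^{-1/(q-1)}\},&1<q<2,\\ 4,&q>2,\end{cases}\qquad\delta=30\mu M^{q-1}.
$$

These choices are admissible for large $L$ and small $\mu$. With them, (S5) is at least $C(\mu)/K$. It remains to identify the sign with $\mu=H/L$ for executors and $\mu=HL^{-1/2}$ for simulators, where $H$ is a large constant depending on $\kappa$.

*Approximate executors.* Let $X^\pm$ be the mean-field histories under the fields $\pm\kappa m^*$, driven by the inputs of $o$. Both can be computed from the free information.

Suppose that they agree before a sweep $t>L/2$, with parameter $x$. Put $h=\kappa m^*_{(o,t)}$, so that $h\ge\kappa\mu$ by (S4). They split in this sweep with probability

$$
\tfrac12\,\mathrm E\{1-e^{-|Y-x|h}\}\ge\tfrac12\,ch\,\mathrm E|Y-x|\ge c\kappa\mu/4 .
$$

For $\mu=H/L$ and large $H$, we obtain $\operatorname{pr}(X^+=X^-)\le e^{-c\kappa H/8}\le1/10$.

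Declare $+$ exactly when the executor returns $X^+$. By Lemma S3, the error under either instance is at most $0.1+0.012+0.1<1/4$. Hence (S5) applies, and $C(H/L)$ has order $L^{\max(2,4-q)}$.

*Simulators.* For a history with parameters $x_t$, put

$$
S=\sum_{t>L/2}(x_t-x_{t-1}/2).
$$

Consider the mean-field history under instance $+$, and a sweep $t>L/2$ with field $h\ge\kappa\mu$. Direct integration gives

$$
\mathrm E(x_t-x_{t-1}/2\mid x_{t-1}=x)=\frac14\int_{-1}^x(x-y)\{1-e^{-(x-y)h}\}\,\mathrm dy\ge\frac{ch(1+x)^3}{12}.
$$

An update with $W=1$ and $U<c$ is accepted from every record. Hence $\operatorname{pr}(x_{t-1}\ge0)\ge c/4$, and $\mathrm E(S)\ge c^2\kappa\mu L/96$.

Such updates occur independently with probability $c/2$ and erase the earlier state. The covariances of the bounded summands of $S$ therefore decay geometrically, and $\operatorname{var}(S)\le K_0L$ for an absolute constant $K_0$.

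For $\mu=HL^{-1/2}$ and large $H$, Chebyshev's inequality gives $\operatorname{pr}(S\le0)\le1/10$. By symmetry, $\operatorname{pr}(S\ge0)\le1/10$ under instance $-$.

Declare the sign of $S$, computed from the simulator's output. The error is again at most $0.1+0.012+0.1<1/4$. Hence (S5) applies, and $C(HL^{-1/2})$ has order $L^{\gamma(q)}$. This completes the proof of Theorem 3. $\square$
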